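# A distribution-free comparison of empirical and population norms, and the balancing principle in supervised learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parameter choice rules that avoid data splitting can evaluate the empirical norm, whereas the risk is measured in the norm of the unknown input distribution. Known comparisons of these norms restrict the regularization parameter, restrict the distribution, or lose a logarithm. We prove a comparison that does none of these. For every separable reproducing kernel Hilbert space $\mathcal H$ and every distribution, the following holds with confidence $1-\eta$. For each $\lambda>0$ there is a weight $0\le v\le 1$ such that
$$\|vf\|_\rho^2\le\|f\|_{\mathbf x}^2+\lambda\|f\|_{\mathcal H}^2\quad\text{for all }f\in\mathcal H,\qquad \|1-v\|_\rho^2\le C\,\frac{\mathcal N_{\mathbf x}(\lambda)+\log(6/\eta)}{n}.$$
Here $\mathcal N_{\mathbf x}$ is the empirical effective dimension, $C$ is absolute, and the order of the bound is optimal. A reverse inequality holds as well. As an application, balancing in the empirical norm alone, followed by clipping, obeys an oracle inequality without logarithmic loss. This holds for general regularization schemes, all bounded kernels and all distributions with bounded outputs, however rough the target function is.

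*Keywords:* supervised learning, empirical norm, effective dimension, sample covariance, balancing principle

*2020 MSC:* 62G08, 60B20, 68T05, 65J20

## 1. Introduction

The balancing principle goes back to Lepskii [2] and was brought to learning theory by De Vito et al. [3]. It selects a regularization parameter by comparing estimators with each other, so no data are set aside. Lu, Mathé and Pereverzev [1] proposed making these comparisons in the empirical norm, with thresholds given by the empirical effective dimension. This programme depends on how much the empirical norm reveals about the population norm. The comparison in [1, Prop. 4.1 and Cor. 4.7] is effective only for sufficiently large $\lambda$, and the existence of an oracle-type choice for low smoothness is left open there.

Blanchard et al. [4] answered this question for targets in the hypothesis space $\mathcal H$, using mixed norms and losing a factor $\log\log n$. Celisse and Wahl [5] reach some targets outside $\mathcal H$ with the discrepancy principle. Both studies keep $\lambda$ above the order $1/n$. Below that level the inequality
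$$\|f\|_\rho^2\le C\big(\|f\|_{\mathbf x}^2+\lambda\|f\|_{\mathcal H}^2\big),\qquad f\in\mathcal H,\tag{1}$$
is false in general, because the sample may miss the support of $f$. For rough targets, however, the optimal parameter lies below that level.

Three remedies are known.

- One may bound the leverage function, or assume an embedding into $L_\infty$, and obtain (1) from matrix concentration (Tropp [6]) with logarithmic oversampling. See Fischer and Steinwart [7], Zhang et al. [8] and, recently, Wang and Wang [9].
- One may assume an equivalence of moments or a small-ball property. This removes the logarithm, as shown by Srivastava and Vershynin [10], Koltchinskii and Mendelson [11], Yaskov [12] and Oliveira [13].
- One may clip the functions and use covering numbers, as in Györfi et al. [14, Ch. 11]. This needs no assumption on the inputs but costs a logarithm. Mourtada et al. [15] removed it from the expected risk of clipped least squares.

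Our main result, Theorem 4.1, says that (1) is always true, with $C=1$, once the input distribution is slightly reweighted. A single weight serves all $f\in\mathcal H$, and its distance from 1 is bounded by an observable quantity. No assumption is made on the kernel, the distribution or $\lambda$. The lower bounds under moment equivalence follow from it by Hölder's inequality, now in dimension-free form. So does a logarithm-free comparison for clipped functions, which applies to any estimator with values in $\mathcal H$, however it was tuned. Theorem 4.2 gives the reverse direction.

In Section 5 we deduce an oracle inequality for the balancing rule of [1], at every level of smoothness. We also show that the variant in [1] that compares only neighbouring parameters is not order optimal.

The weight is obtained from a convex log-determinant problem, reminiscent of the scatter estimators of Maronna [16]. Its analysis uses two known ideas: leave-one-out averaging of leverages, as in Forster and Warmuth [17], and the pairing of a forward with a reverse martingale, due to Aden-Ali et al. [18]. Reweighting a few rows of a matrix to make uniform sampling effective, with logarithmic oversampling, appears in Cohen et al. [19].

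## 2. Setup, notation and behavior of the empirical effective dimension

### 2.1. Setup and notation

The training data $(x_i,y_i)$, $i=1,\dots,n$, are drawn independently from a distribution $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. The hypothesis space $\mathcal H$ is a separable reproducing kernel Hilbert space with a measurable kernel $K$. Unless stated otherwise, we assume
$$K(x,x)\le\kappa^2,\qquad |y|\le M.\tag{2}$$
We write $\pi f=\max\{-M,\min\{f,M\}\}$ for the clipped function and $\|\cdot\|_\rho$ for the norm of $L_2(X,\rho_X)$. The empirical norms are
$$\|f\|_{\mathbf x}^2=\frac1n\sum_{i=1}^nf(x_i)^2,\qquad \|f\|_{\mathbf x,\lambda}^2=\|f\|_{\mathbf x}^2+\lambda\|f\|_{\mathcal H}^2 .$$

Let $I_K:\mathcal H\to L_2(X,\rho_X)$ be the inclusion. Let $S_{\mathbf x}:\mathcal H\to\mathbb R^n$ be the sampling operator, where $\mathbb R^n$ carries the empirical norm. Put $T=I_K^*I_K$, $L=I_KI_K^*$, $T_{\mathbf x}=S_{\mathbf x}^*S_{\mathbf x}$ and $\mathbb K=(K(x_i,x_j))_{i,j}$. The effective dimension and its empirical version are
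$$\mathcal N(\lambda)=\operatorname{Tr}T(T+\lambda)^{-1},\qquad \mathcal N_{\mathbf x}(\lambda)=\operatorname{Tr}\mathbb K(\mathbb K+n\lambda)^{-1}.$$
A statement holds with confidence $1-\eta$ if it holds on an event of probability at least $1-\eta$.

### 2.2. Behavior of the empirical effective dimension

Both effective dimensions are continuous and non-increasing in $\lambda$. They become non-decreasing after multiplication by $\lambda$. Since $A\mapsto\operatorname{Tr}A(A+\lambda)^{-1}$ is concave, Jensen's inequality gives
$$\bar{\mathcal N}(\lambda):=\mathbb E\,\mathcal N_{\mathbf x}(\lambda)\le\mathcal N(\lambda).\tag{3}$$
For small $\lambda$ the two sides of (3) may be far apart. Nevertheless, $\mathcal N_{\mathbf x}(\lambda)$ always concentrates around its own mean.

**Lemma 2.1.** *Condition (2) is not needed here. For $\lambda,t>0$, each of the inequalities*
$$\mathcal N_{\mathbf x}(\lambda)\le2\bar{\mathcal N}(\lambda)+2t,\qquad \bar{\mathcal N}(\lambda)\le2\mathcal N_{\mathbf x}(\lambda)+2t$$
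*holds with confidence $1-e^{-t}$.*

This proof, like all proofs not given in the text, is in the appendix.

## 3. General regularization scheme and general source conditions

We consider the estimators $f_z^\lambda=g_\lambda(T_{\mathbf x})S_{\mathbf x}^*\mathbf y$, where $\mathbf y=(y_1,\dots,y_n)$.

**Definition 3.1.** A family of functions $g_\lambda:[0,\kappa^2]\to\mathbb R$ is a *regularization with qualification* $p\in[1/2,\infty)$ if there is a constant $\gamma$ such that, with $r_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)$,
$$|g_\lambda(\sigma)|\le\frac{\gamma}{\sigma+\lambda},\qquad |r_\lambda(\sigma)|\le\gamma\Big(\frac{\lambda}{\sigma+\lambda}\Big)^p.\tag{4}$$

Up to the naming of constants this is [1, Def. 3.1]. Tikhonov regularization has $p=1$. Landweber iteration and spectral cut-off admit every $p$.

The oracle inequality will involve no smoothness assumption. With $R_\lambda=\lambda(T+\lambda)^{-1}$, it measures the target by the approximation error
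$$\mathcal A_n(\lambda)=\inf_{h\in\mathcal H}\Big\{\|f_\rho-h\|_\rho^2+\lambda\|R_\lambda^{p-1/2}h\|_{\mathcal H}^2+\min\{\lambda,\kappa^2/n\}\|h\|_{\mathcal H}^2\Big\}.\tag{5}$$
This is at most twice the customary quantity $\inf_h\{\|f_\rho-h\|_\rho^2+\lambda\|h\|_{\mathcal H}^2\}$, and it is much smaller for smooth targets.

An *index function* is a continuous non-decreasing function $\psi$ on $[0,\kappa^2]$ with $\psi(0)=0$. We use source conditions of the form
$$f_\rho=\psi(L)g,\qquad\|g\|_\rho\le1.\tag{6}$$
The source sets of [1] correspond to $\psi(\sigma)=\sqrt\sigma\,\varphi(\sigma)$ with an index function $\varphi$. Condition (6) also allows $f_\rho\notin\mathcal H$.

**Lemma 3.2.** *Assume (6), let $\psi(\sigma)/\sigma^p$ be non-increasing, and let $0<\lambda\le\kappa^2$.*

1. *If $\psi^2(\sigma)/\sigma$ is non-increasing, then $\mathcal A_n(\lambda)\le3\psi^2(\lambda)$.*
2. *If $\psi^2(\sigma)/\sigma\le c_\psi$, then $\mathcal A_n(\lambda)\le2\psi^2(\lambda)+c_\psi\kappa^2/n$.*

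*Proof.* Take $h=\mathbf 1_{(\lambda,\infty)}(L)f_\rho$. The first term in (5) is at most $\psi^2(\lambda)$. The second is at most $\sup_{\sigma\ge\lambda}(\lambda/\sigma)^{2p}\psi^2(\sigma)=\psi^2(\lambda)$. For the third, use $\|h\|_{\mathcal H}^2\le\sup_{\sigma\ge\lambda}\psi^2(\sigma)/\sigma$. □

## 4. Error estimates

### 4.1. Comparison of the norms

Let $C_0=1400$, a value we have not tried to optimize. For $0<\eta<1$ put
$$\delta(\lambda)=\Big(C_0\,\frac{\mathcal N_{\mathbf x}(\lambda)+\log(6/\eta)}{n}\Big)^{1/2}.$$

**Theorem 4.1.** *Let $K$ and $\rho_X$ be arbitrary; condition (2) is not needed. With confidence $1-\eta$, for every $\lambda>0$ there is a measurable function $v_\lambda:X\to[0,1]$ such that*
$$\|v_\lambda f\|_\rho\le\|f\|_{\mathbf x,\lambda}\quad\text{for all }f\in\mathcal H,\qquad\text{and}\qquad\|1-v_\lambda\|_\rho\le\delta(\lambda).\tag{7}$$

Thus the regularized empirical covariance dominates the covariance of the measure $v_\lambda^2\rho_X$, and this measure is within Hellinger distance $\delta(\lambda)$ of $\rho_X$. The weight depends on $\rho_X$, but $\delta(\lambda)$ is computed from the inputs alone. If $\dim\mathcal H=d<\infty$, a weak limit shows that (7) also holds for $\lambda=0$, with $d$ in place of $\mathcal N_{\mathbf x}(\lambda)$.

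In the reverse direction one reweights the sample.

**Theorem 4.2.** *Let $\lambda>0$. With confidence $1-\eta$ there are $v_1,\dots,v_n\in[0,1]$ such that*
$$\frac1n\sum_{i=1}^nv_i^2f(x_i)^2\le\|f\|_\rho^2+\lambda\|f\|_{\mathcal H}^2\quad\text{for all }f\in\mathcal H,$$
*and $\sum_i(1-v_i)^2\le C_0\big(\mathcal N(\lambda)+\log(6/\eta)\big)$.*

A finite-dimensional precursor of Theorem 4.2, which discards a fraction of the sample and loses a constant factor, is due to Charikar et al. [20].

**Remark 4.3.** Both terms in $\delta(\lambda)$ are necessary, already for $\lambda=0$.

Let $\rho_X$ be uniform on $d$ points, $2\le d\le n$, and let $\mathcal H=\mathbb R^d$. If the point $j$ is drawn $n_j$ times, every admissible weight has $v(j)^2\le dn_j/n$. Hence $1-v(j)\ge\frac12(1-dn_j/n)_+$, and
$$\mathbb E\|1-v\|_\rho^2\ge\tfrac1{16}\big(\mathbb E|1-dn_1/n|\big)^2\ge c\,d/n .$$
In this example (1) fails at $\lambda=0$ for every $C$ until $n$ is of order $d\log d$.

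Next let $\mathcal H$ be spanned by the indicator of a set of mass $t/(2n)\le1/2$. With probability at least $e^{-t}$ the sample misses this set, and then $\|1-v\|_\rho^2\ge t/(2n)$.

For comparison, consider linear functions of $d$ i.i.d. standardized coordinates with finite fourth moment. The law of Bai and Yin [21] says that the best constant weight is asymptotically $1-\sqrt{d/n}$. Theorem 4.1 attains this order of distortion for every distribution, by letting the weight vary.

**Corollary 4.4.** *On the event of Theorem 4.1 the following hold for all $\lambda>0$ and $f\in\mathcal H$.*

1. *For every $m>0$,*
$$\|\min\{|f|,m\}\|_\rho\le\|f\|_{\mathbf x,\lambda}+m\,\delta(\lambda).\tag{8}$$
2. *For every $0<\theta<1$ there is a set $B$, not depending on $f$, with $\rho_X(B)\le\delta^2(\lambda)/\theta^2$ and*
$$(1-\theta)\|f\mathbf 1_{X\setminus B}\|_\rho\le\|f\|_{\mathbf x,\lambda}.$$
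3. *For every $2<q\le4$,*
$$\|f\|_\rho^2\le\|f\|_{\mathbf x,\lambda}^2+2\,\delta(\lambda)^{2-4/q}\|f\|_{L_q(\rho_X)}^2.$$

*Proof.* Write $v=v_\lambda$. For Item 1 use $\min\{|f|,m\}\le v|f|+(1-v)m$. For Item 2 take $B=\{v<1-\theta\}$. For Item 3 use $1-v^2\le2(1-v)$, Hölder's inequality, and $(1-v)^{q/(q-2)}\le(1-v)^2$. □

For $q=4$ and $\lambda=0$, Item 3 contains the lower tail bound of Oliveira [13], up to the constant. For $q<4$ it gives the distortion $(d/n)^{1-2/q}$ of Yaskov [12].

Inequality (8) takes the place of [1, Cor. 4.7]. It also yields a computable bound for the risk $\mathcal E(f)=\int(y-f(x))^2d\rho$ of any kernel method.

**Corollary 4.5.** *With confidence $1-\eta$, for all $f\in\mathcal H$ and $\lambda>0$,*
$$\mathcal E(\pi f)^{1/2}\le\Big(\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2\Big)^{1/2}+2M\Big(\delta^2(\lambda)+\frac{C_0}n\Big)^{1/2}.$$

*Proof.* Apply (8) on $X\times\mathbb R$ with the kernel $K(x,x')+jyy'$, $j\in\mathbb N$. The function $f(x)-y$ has squared norm at most $\|f\|_{\mathcal H}^2+1/j$. By eigenvalue interlacing, the empirical effective dimension grows by at most one. Moreover, $|\pi f(x)-y|\le\min\{|f(x)-y|,2M\}$. With confidence $1-\eta$ the resulting inequality holds for infinitely many $j$, and we let $j\to\infty$. □

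### 4.2. Error bounds

It now suffices to estimate errors in the norms $\|\cdot\|_{\mathbf x,\lambda}$. Fix $h\in\mathcal H$. Let $\varepsilon_i=y_i-f_\rho(x_i)$ and $R_{\mathbf x,\lambda}=\lambda(T_{\mathbf x}+\lambda)^{-1}$, and put
$$\mathcal B(\lambda)=\|f_\rho-h\|_{\mathbf x}+\sqrt\lambda\,\|R_{\mathbf x,\lambda}^{p-1/2}h\|_{\mathcal H},\qquad e(\lambda)=\|(T_{\mathbf x}+\lambda)^{-1/2}S_{\mathbf x}^*\varepsilon\|_{\mathcal H}.$$
The function $\mathcal B$ is non-decreasing. We have the decomposition
$$f_z^\lambda-h=-r_\lambda(T_{\mathbf x})h+g_\lambda(T_{\mathbf x})S_{\mathbf x}^*\big((f_\rho(x_i)-h(x_i))_i+\varepsilon\big).\tag{9}$$
Together with (4) and $\|(T_{\mathbf x}+\lambda)^{-1/2}S_{\mathbf x}^*\|\le1$, it gives
$$\|f_z^\lambda-h\|_{\mathbf x,\lambda}\le\gamma\big(\mathcal B(\lambda)+e(\lambda)\big).\tag{10}$$

**Proposition 4.6** (Approximation error bound). *For all $\lambda>0$ and $h\in\mathcal H$, the expectation $\mathbb E\,\mathcal B^2(\lambda)$ is at most $C_p$ times the expression in braces in (5), where $C_p$ depends only on $p$.*

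**Proposition 4.7** (Propagation error bound). *Let*
$$\mathcal S(\lambda)=M\sqrt{5(\mathcal N_{\mathbf x}(\lambda)+1)/n}.$$
*There is a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\le3M^2/n$ such that $e(\lambda)\le\mathcal S(\lambda)+\zeta$ for all $\lambda>0$.*

## 5. Choice of the regularization parameter

### 5.1. Balancing in the empirical norm

Let $\Lambda\subset(0,\kappa^2]$ be any finite grid. We use the rule [1, (29)] in the empirical norm, with the empirical effective dimension in the threshold:
$$\lambda_+=\max\big\{\lambda\in\Lambda:\ \|f_z^\lambda-f_z^\mu\|_{\mathbf x}\le4\gamma\,\mathcal S(\mu)\ \text{ for all }\mu\in\Lambda,\ \mu\le\lambda\big\}.\tag{11}$$

**Theorem 5.1.** *For every kernel and distribution satisfying (2), every $n$ and every grid,*
$$\mathbb E\|\pi f_z^{\lambda_+}-f_\rho\|_\rho^2\le C\min_{\lambda\in\Lambda}\Big\{\mathcal A_n(\lambda)+M^2\,\frac{\mathcal N(\lambda)+1}{n}\Big\},$$
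*where $C$ depends only on $\gamma$ and $p$.*

In particular, $C$ depends neither on the size of the grid nor on its smallest element.

*Proof.* Fix $\lambda\in\Lambda$ and $h\in\mathcal H$. Put
$$f=f_z^{\lambda_+}-h,\qquad\lambda_\circ=\min\{\lambda,\lambda_+\},\qquad w=\mathcal B(\lambda)+\mathcal S(\lambda)+\zeta.$$
We claim that
$$\|f\|_{\mathbf x,\lambda_\circ}\le(10+2^p)\gamma w,\qquad\mathcal S(\lambda_\circ)\le w.\tag{12}$$

Suppose first that $\lambda_+<\lambda$. The successor $\lambda'\le\lambda$ of $\lambda_+$ in the grid violates the condition in (11). Hence, by (10), some $\mu\le\lambda_+$ satisfies
$$4\gamma\mathcal S(\mu)<\|f_z^{\lambda'}-f_z^\mu\|_{\mathbf x}\le2\gamma\big(\mathcal B(\lambda)+\mathcal S(\mu)+\zeta\big).$$
It follows that $\mathcal S(\lambda_+)\le\mathcal S(\mu)\le\mathcal B(\lambda)+\zeta$. Applying (10) at $\lambda_+$ proves (12).

Suppose next that $\lambda_+\ge\lambda$. Then (10) and (11) give $\|f\|_{\mathbf x}\le5\gamma w$. Let $P$ be the spectral projection of $T_{\mathbf x}$ for $[0,\lambda)$. We have $\sqrt\lambda\|(I-P)f\|_{\mathcal H}\le\|f\|_{\mathbf x}$. For $\sigma<\lambda$, (4) gives
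$$|r_{\lambda_+}(\sigma)|\le2^p\gamma\Big(\frac\lambda{\sigma+\lambda}\Big)^{p-1/2},\qquad\sqrt\lambda\,|g_{\lambda_+}(\sigma)|\le\frac{\gamma}{\sqrt{\sigma+\lambda}} .$$
Thus (9) at $\lambda_+$ yields $\sqrt\lambda\|Pf\|_{\mathcal H}\le2^p\gamma w$, and (12) follows again.

Let $\tau$ be the least integer $j\ge2$ for which the event of Theorem 4.1 with $\eta=6e^{-j}$ occurs. Then $\mathbb P(\tau>j)\le6e^{-j}$, so $\mathbb E\tau\le4$. We have $|\pi f_z^{\lambda_+}-\pi h|\le\min\{|f|,2M\}$ and $|\pi h-f_\rho|\le|h-f_\rho|$. Since (8) holds for all parameters at once, we may use it at the random value $\lambda_\circ$:
$$\|\pi f_z^{\lambda_+}-f_\rho\|_\rho\le\|h-f_\rho\|_\rho+\|f\|_{\mathbf x,\lambda_\circ}+2M\sqrt{C_0(\mathcal N_{\mathbf x}(\lambda_\circ)+\tau)/n}.$$
By (12), the right-hand side is at most $\|h-f_\rho\|_\rho+Cw+CM\sqrt{\tau/n}$. Square, take expectations using (3) and Propositions 4.6 and 4.7, and minimize over $h$ and $\lambda$. □

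### 5.2. Learning rates

Theorem 5.1 and Lemma 3.2 give the following.

**Corollary 5.2.** *In either case of Lemma 3.2,*
$$\mathbb E\|\pi f_z^{\lambda_+}-f_\rho\|_\rho^2\le C\min_{\lambda\in\Lambda}\Big\{\psi^2(\lambda)+\frac{\mathcal N(\lambda)+1}n\Big\},$$
*with $C$ independent of $n$, $\Lambda$ and $\rho_X$. In particular, let $\Lambda=\{\kappa^22^{-i}:0\le i\le n\}$ and $\psi(\sigma)=\sigma^r$ with any $0<r\le p$.*

1. *If $\mathcal N(\lambda)=O(\lambda^{-\beta})$ with $0<\beta\le1$, the bound is $O(n^{-2r/(2r+\beta)})$.*
2. *If $\mathcal N(\lambda)=O(\log(1/\lambda))$, the bound is $O(n^{-1}\log n)$.*

**Remark 5.3.** The first rate cannot be improved uniformly over the kernels and distributions admitted. Let $\lambda=n^{-1/(2r+\beta)}$, take $k=\lfloor\lambda^{-\beta}\rfloor$ equally likely inputs, and put $K(x,x')=k\lambda\mathbf 1_{x=x'}$. Then $\kappa\le1$ and $\mathcal N(\mu)\le\mu^{-\beta}$ for all $\mu$. Assouad's lemma, applied to outputs $\pm1$ and targets with values $\pm c\lambda^r$, gives a lower bound of order $\lambda^{2r}$. For the second rate see [1, Thm. 5.3].

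No operator monotonicity is required in Corollary 5.2, and the range $2r+\beta<1$ is included. In that range Caponnetto and Yao [22] use additional unlabeled data and a validation sample, while [7, 8, 9] use embedding conditions.

Theorem 5.1 is a bound in expectation for the clipped estimator, and the rule requires $M$. Unlike [1, 4], we make no claim about the error in the $\mathcal H$-norm.

### 5.3. Comparison with the neighbour rule

The variant [1, (30)] moves up a geometric grid $\lambda_i=\lambda_0\omega^i$ as long as
$$\|f_z^{\lambda_i}-f_z^{\lambda_{i-1}}\|_{\mathbf x}\le c_0\sqrt{\mathcal N(\lambda_{i-1})/n}.\tag{13}$$
Call its result $\bar\lambda$. This rule cannot replace (11).

**Proposition 5.4.** *There are a Mercer kernel on $[0,1]$ and a marginal with $\mathcal N(\lambda)\asymp\log(1/\lambda)$ as $\lambda\to0$ that have the following property. Fix $r,c_0>0$ and $\omega>1$, use spectral cut-off, and let the largest grid point stay bounded away from zero. Then for all large $n$ there is a distribution satisfying (2) and (6), with $\psi(\sigma)=\sigma^r$, such that*
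$$\min\big\{\|f_z^{\bar\lambda}-f_\rho\|_\rho,\ \|f_z^{\bar\lambda}-f_\rho\|_{\mathbf x}\big\}\ge c\,\frac{\log n}{\sqrt n}$$
*with probability tending to one. The same holds if (13) uses $\mathcal N_{\mathbf x}(\lambda_{i-1})$ or $\mathcal N_{\mathbf x}(\lambda_i)$.*

The optimal order here is $\sqrt{\log n/n}$. Hence the empirical-norm bound stated for this variant in [1, Thm. 5.4] fails when the effective dimension is logarithmic.

## 6. Appendix

We repeatedly use the following fact. If each event of a sequence has probability at least $1-\eta$, then with probability at least $1-\eta$ infinitely many of them occur.

*Proof of Lemma 2.1.* Let $\nu=n\lambda$, $G=(\mathbb K+\nu)^{-1}$ and $Z=\mathcal N_{\mathbf x}(\lambda)=n-\nu\operatorname{Tr}G$. Let $Z_i$ be the corresponding quantity with $x_i$ deleted and the same $\nu$. Block inversion gives
$$Z-Z_i=1-\nu(G^2)_{ii}/G_{ii}.$$
Since $G_{ii}^2\le(G^2)_{ii}\le G_{ii}/\nu$, we obtain $0\le Z-Z_i\le1-\nu G_{ii}\le1$ and $\sum_i(Z-Z_i)\le Z$.

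For such self-bounding functions, [23, Thm. 6.12] gives
$$\mathbb P(Z\ge\mathbb EZ+s)\le e^{-s^2/(2\mathbb EZ+2s/3)},\qquad\mathbb P(Z\le\mathbb EZ-s)\le e^{-s^2/(2\mathbb EZ)}.$$
Both assertions follow from $\sqrt{2t\,\mathbb EZ}\le\mathbb EZ/2+t$. □

The proofs of Theorems 4.1 and 4.2 use the following perturbation bound.

**Lemma 6.1.** *Let $F$ and $G$ be convex differentiable functions on the positive definite $D\times D$ matrices. Let $Q_0$ minimize $G-\log\det$, and let $Q_1$ minimize $G+F-\log\det$. Then $F(Q_1)\le F(Q_0)$. Moreover, for every vector $b\ne0$ the ratio $s=b^\top Q_1b/b^\top Q_0b$ satisfies*
$$\frac{(s-1)^2}{s}\le\operatorname{Tr}\big(\nabla F(Q_1)(Q_0-Q_1)\big).\tag{14}$$

*Proof.* Adding the two inequalities that express minimality gives the first assertion.

The first-order conditions are $\nabla G(Q_0)=Q_0^{-1}$ and $\nabla G(Q_1)=Q_1^{-1}-\nabla F(Q_1)$. By monotonicity of $\nabla G$, the right-hand side of (14) is at least
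$$\operatorname{Tr}\big((Q_0^{-1}-Q_1^{-1})(Q_1-Q_0)\big)=\operatorname{Tr}(W+W^{-1}-2I),\qquad W=Q_0^{-1/2}Q_1Q_0^{-1/2}.$$
The matrix $W+W^{-1}-2I$ is positive semidefinite. Its trace therefore dominates its quadratic form at the unit vector $b_0$ parallel to $Q_0^{1/2}b$. Finally, $b_0^\top Wb_0=s$ and $b_0^\top W^{-1}b_0\ge1/s$. □

We first work in finite dimension. Let $\mathcal H_D$ be the span of the first $D$ elements of an orthonormal basis of $\mathcal H$, and identify it with $\mathbb R^D$. Let $a(x)\in\mathbb R^D$ list the values of these basis elements, so that $f(x)=a(x)^\top f$ for $f\in\mathcal H_D$. Write $a_i=a(x_i)$. All integrals below are with respect to $\rho_X$.

Fix $\lambda>0$ and put
$$\nu=\frac{n\lambda}2,\qquad A_k=\nu I+\sum_{i\le k}a_ia_i^\top,\qquad N=\operatorname{Tr}(I-\nu A_n^{-1}).$$
The Gram matrix of the $a_i$ is dominated by $\mathbb K$. Hence $N\le\mathcal N_{\mathbf x}(\lambda/2)\le2\mathcal N_{\mathbf x}(\lambda)$.

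For positive definite $Q$ let
$$\ell_Q(x)=a(x)^\top Qa(x),\qquad u_Q=\frac{\ell_Q}{1+\ell_Q}.$$
For integers $0\le k,m\le n$ consider
$$J_{k,m}(Q)=\operatorname{Tr}(A_kQ)-m\int u_Q-\log\det Q.\tag{15}$$
The function $u_Q$ is concave in $Q$ and takes values in $[0,1]$. So $J_{k,m}$ is strictly convex, and it tends to infinity both at infinity and at the boundary of the cone. Its unique minimizer $Q_{k,m}$ is a continuous symmetric function of $a_1,\dots,a_k$. We denote the associated functions by $\ell_{k,m}$ and $u_{k,m}$.

**Lemma 6.2.** *The following hold whenever the indices are admissible.*

1. *$m\int(1-u_{k,m})^2f^2\le f^\top A_kf$ for all $f\in\mathcal H_D$.*
2. *$\sum_{i\le k}\ell_{k,m}(x_i)\le m\int u_{k,m}(1-u_{k,m})+N$.*
3. *$u_{k-1,m}(x_k)\le\ell_{k,m}(x_k)$.*
4. *$\int u_{k,m}\le\int u_{k,m+1}$, and $u_{k,m+1}\le\frac54u_{k,m}$ pointwise.*

*Proof.* The gradient of $u_Q$ is $(1-u_Q)^2aa^\top$. Its norm is at most $\|Q^{-1}\|/4$, so we may differentiate under the integral without any moment assumption. At $Q=Q_{k,m}$ this gives
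$$Q^{-1}+m\int(1-u_Q)^2aa^\top=A_k,\tag{16}$$
which proves Item 1.

Multiply (16) by $Q$, take the trace, and use $(1-u_Q)^2\ell_Q=u_Q(1-u_Q)$. The result is
$$\sum_{i\le k}\ell_Q(x_i)=m\int u_Q(1-u_Q)+\operatorname{Tr}(I-\nu Q).$$
By (16) we have $Q\succeq A_k^{-1}\succeq A_n^{-1}$, and Item 2 follows.

For Item 3 we may assume $a_k\neq0$. Apply Lemma 6.1 with $Q_0=Q_{k-1,m}$, $F(Q)=\ell_Q(x_k)$ and $b=a_k$. With $\ell=\ell_{k-1,m}(x_k)$ it gives $(1-s)^2/s\le\ell(1-s)$. Hence $s\ge1/(1+\ell)$, which is the claim.

For Item 4 apply Lemma 6.1 with $Q_0=Q_{k,m}$ and $F(Q)=-\int u_Q$. The first assertion is $F(Q_1)\le F(Q_0)$. For the second, choose $b$ so that $s$ is maximal. Then $\ell_{Q_1}\le s\ell_{Q_0}$ everywhere. If $s>1$, then
$$\frac{(s-1)^2}s\le\int(1-u_{Q_1})^2(\ell_{Q_1}-\ell_{Q_0})\le\frac{s-1}s\int u_{Q_1}(1-u_{Q_1})\le\frac{s-1}{4s}.$$
So $s\le5/4$ in all cases, and consequently $u_{Q_1}\le\frac54u_{Q_0}$. □

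**Proposition 6.3.** *Condition (2) is not needed here. Fix $\lambda,t>0$. With confidence $1-2e^{-t}$ there is a measurable $v:X\to[0,1]$ with $\|vf\|_\rho\le\|f\|_{\mathbf x,\lambda}$ for all $f\in\mathcal H$, and*
$$n\|1-v\|_\rho^2\le36\,\mathcal N_{\mathbf x}(\lambda)+108\,t+14.\tag{17}$$

*Proof.* For $n=1$ take $v=0$. For $n\ge2$ let $\mathcal I=\{k_0,\dots,k_1\}$ be the set of integers in $[n/4,3n/4]$. It has at least $n/3$ elements and is invariant under $k\mapsto n-k$. Put
$$U_k=u_{k,k},\qquad\alpha_k=\int U_k,\qquad\beta_k=\int U_k^2,\qquad\xi_k=U_{k-1}(x_k).$$

*Step 1: two conditional means of $\xi_k$.* Given $x_1,\dots,x_{k-1}$, the variable $\xi_k$ has mean $\alpha_{k-1}$ and second moment $\beta_{k-1}$.

Let $\mathcal G_k$ be the $\sigma$-algebra of events in $X^n$ that are invariant under permutations of the first $k$ inputs. Then $\mathcal G_k\subset\mathcal G_{k-1}$, and $\xi_k$ is $\mathcal G_{k-1}$-measurable. Exchangeability and Items 3, 2 and 4 of Lemma 6.2, in this order, give
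$$\begin{aligned}\bar\xi_k:=\mathbb E[\xi_k\mid\mathcal G_k]&\le\frac1k\sum_{i\le k}\ell_{k,k-1}(x_i)\\&\le\int u_{k,k-1}-\int u_{k,k-1}^2+\frac Nk\\&\le\alpha_k-\frac{16}{25}\beta_k+\frac Nk.\end{aligned}\tag{18}$$

*Step 2: comparison of the two means.* Consider
$$\Pi_1=\prod_{k\in\mathcal I}\frac{\exp(\alpha_{k-1}/4-\beta_{k-1}/16)}{1+\xi_k/4},\qquad\Pi_2=\prod_{k\in\mathcal I}(1+\xi_k/4)\exp(-\bar\xi_k/4).$$
Since $(1+z)^{-1}\le1-z+z^2$ for $z\ge0$, the $k$-th factor of $\Pi_1$ has conditional mean at most one given $x_1,\dots,x_{k-1}$. Hence $\mathbb E\Pi_1\le1$.

The $k$-th factor of $\Pi_2$ has conditional mean at most one given $\mathcal G_k$, and all factors with larger index are $\mathcal G_k$-measurable. Hence $\mathbb E\Pi_2\le1$.

By the Cauchy–Schwarz inequality, $\mathbb E\sqrt{\Pi_1\Pi_2}\le1$. Markov's inequality now shows that, with confidence $1-e^{-t}$,
$$\sum_{k\in\mathcal I}\Big(\alpha_{k-1}-\frac14\beta_{k-1}-\bar\xi_k\Big)\le8t.$$
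Insert (18). The terms $\alpha_{k-1}-\alpha_k$ telescope. Using $\beta_{k_0-1}\le\alpha_{k_0-1}$, $\alpha_{k_1}\le1$ and $\frac{16}{25}-\frac14\ge\frac13$, we find
$$\frac13\sum_{k\in\mathcal I}\beta_k\le1+8t+\frac{4N|\mathcal I|}n.$$
Therefore
$$\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\beta_k\le\frac{12N+72t+9}n.\tag{19}$$

*Step 3: the weight.* Define $U_k'$ in the same way from the sample in reversed order. With confidence $1-2e^{-t}$, (19) holds for both orders. Apply Item 1 of Lemma 6.2 to the first $k$ and to the last $n-k$ inputs, and add the two inequalities. Since $2\nu=n\lambda$, we get
$$\frac kn\int(1-U_k)^2f^2+\frac{n-k}n\int(1-U_{n-k}')^2f^2\le\|f\|_{\mathbf x,\lambda}^2,\qquad f\in\mathcal H_D.$$
Set
$$v^{(D)}=\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\Big(\frac kn(1-U_k)+\frac{n-k}n(1-U_{n-k}')\Big).$$
Convexity of the square gives $\|v^{(D)}f\|_\rho\le\|f\|_{\mathbf x,\lambda}$ on $\mathcal H_D$. Since $k/n$ and $(n-k)/n$ are at most $3/4$, it also gives $n\|1-v^{(D)}\|_\rho^2\le\frac32(12N+72t+9)$. This implies (17) for $v^{(D)}$, which finishes the proof if $\mathcal H$ is finite-dimensional.

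*Step 4: infinite dimension.* With confidence $1-2e^{-t}$ the conclusion of Step 3 holds for infinitely many $D$. A subsequence of these weights converges weakly in $L_2(X,\rho_X)$ to some $v$ with $0\le v\le1$, and $v$ satisfies (17).

For fixed $f$, the functional $v\mapsto\int v^2f^2$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous. Hence $\|vf\|_\rho\le\|f\|_{\mathbf x,\lambda}$ on $\bigcup_D\mathcal H_D$. Convergence in $\mathcal H$ implies pointwise convergence, so Fatou's lemma extends this inequality to $\mathcal H$. □

*Proof of Theorem 4.1.* It remains to make Proposition 6.3 uniform in $\lambda$. Let $t=\log(6/\eta)$, fix $\underline\lambda>0$, and put $J=\max\{1,\lceil\bar{\mathcal N}(\underline\lambda)\rceil\}$. By dominated convergence, $\bar{\mathcal N}$ is continuous and vanishes at infinity. For $1\le j\le J$ let $\lambda_j$ be the least $\lambda\ge\underline\lambda$ with $\bar{\mathcal N}(\lambda)\le j$. Then $\lambda_J=\underline\lambda$, and $\bar{\mathcal N}(\lambda_j)=j$ for $j<J$.

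At each $\lambda_j$ apply Proposition 6.3 and the first inequality of Lemma 2.1 with $t+j$ in place of $t$. Apply the second inequality of Lemma 2.1 with $t+j/4$. The total failure probability is at most
$$e^{-t}\sum_{j\ge1}\big(3e^{-j}+e^{-j/4}\big)\le6e^{-t}=\eta.$$
Outside the failure event we have admissible weights at all $\lambda_j$, with
$$n\|1-v_{\lambda_j}\|_\rho^2\le252j+180t+14,$$
and we have $j\le4\mathcal N_{\mathbf x}(\lambda_j)+4t$ for $j<J$.

Given $\lambda\ge\underline\lambda$, let $j$ be the least index with $\lambda_j\le\lambda$. The weight $v_{\lambda_j}$ is admissible at $\lambda$. If $j\ge2$, then $\lambda<\lambda_{j-1}$. So in every case $j\le1+4\mathcal N_{\mathbf x}(\lambda)+4t$. Since $t\ge\log6$, we conclude that
$$n\|1-v_{\lambda_j}\|_\rho^2\le1008\,\mathcal N_{\mathbf x}(\lambda)+1188\,t+266\le C_0(\mathcal N_{\mathbf x}(\lambda)+t).$$
With confidence $1-\eta$ this holds for infinitely many $\underline\lambda\in\{1,\frac12,\frac13,\dots\}$, and thus for all $\lambda>0$. □

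*Proof of Theorem 4.2.* For $n\le4$ take $v_i=0$. Let $n\ge5$, and keep $\mathcal H_D$, $\nu$ and $\mathcal I$ as above. We exchange the roles of sample and population in (15). In this proof $Q_{k,m}$ minimizes
$$\nu\operatorname{Tr}Q+m\int\ell_Q-\sum_{i\le k}u_Q(x_i)-\log\det Q,$$
and $N=2\mathcal N(\lambda)$. The first-order condition is
$$Q^{-1}+\sum_{i\le k}(1-u_Q(x_i))^2a_ia_i^\top=\nu I+m\int aa^\top.\tag{20}$$
The matrix $\int aa^\top$ is a compression of $T$. As in Lemma 6.2, taking the trace against $Q$ therefore gives
$$k\int\ell_{k,k}\le\sum_{i\le k}u_{k,k}(x_i)\big(1-u_{k,k}(x_i)\big)+N.\tag{21}$$

Lemma 6.1 with $F(Q)=-u_Q(x_k)$ and $b=a_k$ gives $s\le1+\ell_{k,k}(x_k)$. This means $u_{k,k}(x_k)\le\ell_{k-1,k}(x_k)$, which is trivial if $a_k=0$. With $F(Q)=\int\ell_Q$, the same lemma gives $\int\ell_{k-1,k}\le\int\ell_{k-1,k-1}$.

Put $l_k=\mathbb E\int\ell_{k,k}$ and $b_k=\mathbb E\,u_{k,k}(x_k)^2$. The last two inequalities show that $\mathbb E\,u_{k,k}(x_k)\le l_{k-1}$. By (21) and exchangeability,
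$$b_k\le l_{k-1}-l_k+N/k,\qquad l_k\le1/4+N/k.$$
Since $k_0\ge2$, summation yields $\sum_{k\in\mathcal I}b_k\le1+5N$. So some $k\in\mathcal I$ satisfies $b_k+b_{n-k}\le6(1+5N)/n$.

Call $v\in[0,1]^n$ feasible if it satisfies the first inequality of the theorem on $\mathcal H_D$. Let $\Delta(\mathbf x)$ be the Euclidean distance from $(1,\dots,1)$ to the convex set of feasible vectors. Adding (20) for the first $k$ and the last $n-k$ inputs, with $m=k$ and $m=n-k$ respectively, shows that $\mathbb E\Delta^2\le6+30N$. Hence the set $E=\{\Delta\le\Delta_0\}$, with $\Delta_0^2=12+60N$, has probability at least $1/2$.

If $v$ is feasible for $\mathbf x'$, then $(v_i\mathbf 1_{x_i=x_i'})_i$ is feasible for $\mathbf x$. Taking convex combinations gives $\Delta(\mathbf x)\le\Delta_0+d_T(\mathbf x,E)$. Here $d_T(\mathbf x,E)$ is the distance from the origin to the convex hull of the vectors $(\mathbf 1_{x_i\ne x_i'})_i$, $\mathbf x'\in E$.

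Talagrand's inequality [23, Sect. 7.4] states that $\mathbb P(E)\,\mathbb P(d_T\ge s)\le e^{-s^2/4}$. With confidence $1-\eta$ we thus have
$$\Delta^2\le240\,\mathcal N(\lambda)+24+8\log(2/\eta).$$
Finally let $D\to\infty$ as in Step 4 above, using the compactness of $[0,1]^n$. □

*Proof of Proposition 4.6.* For $\mu>0$ we have $R_{\mathbf x,\mu}-R_\mu=R_{\mathbf x,\mu}(T-T_{\mathbf x})(T+\mu)^{-1}$. For fixed $g\in\mathcal H$, independence of the inputs gives
$$\mathbb E\|(R_{\mathbf x,\mu}-R_\mu)g\|_{\mathcal H}^2\le\frac{\kappa^2}n\|(T+\mu)^{-1}g\|_\rho^2\le\frac{\kappa^2\|g\|_{\mathcal H}^2}{4n\mu}.\tag{22}$$
For $0<\theta<1$,
$$\Big(\frac\lambda{\sigma+\lambda}\Big)^\theta=\frac{\sin\pi\theta}\pi\int_\lambda^\infty\frac\mu{\sigma+\mu}\,\frac{\lambda^\theta\,d\mu}{\mu(\mu-\lambda)^\theta}.$$
Setting $\sigma=0$ shows that the mixing measure has mass one. By Jensen's inequality, the final bound in (22), with $\mu=\lambda$, therefore holds for $R_{\mathbf x,\lambda}^\theta-R_\lambda^\theta$ whenever $0<\theta\le1$.

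Let $m=p-1/2$. The case $m=0$ is trivial. Otherwise put $j=\lceil m\rceil$ and $\theta=m/j$, and write
$$R_{\mathbf x,\lambda}^m-R_\lambda^m=\sum_{i=0}^{j-1}R_{\mathbf x,\lambda}^{i\theta}\big(R_{\mathbf x,\lambda}^\theta-R_\lambda^\theta\big)R_\lambda^{(j-1-i)\theta}.$$
The outer factors are contractions, and those on the right are deterministic. The left-hand side has norm at most one. Hence
$$\lambda\,\mathbb E\|(R_{\mathbf x,\lambda}^m-R_\lambda^m)h\|_{\mathcal H}^2\le j^2\min\{\lambda,\kappa^2/n\}\|h\|_{\mathcal H}^2.$$
Together with $\mathbb E\|f_\rho-h\|_{\mathbf x}^2=\|f_\rho-h\|_\rho^2$, this proves the claim. □

*Proof of Proposition 4.7.* Condition on $\mathbf x$; we may assume $\mathbb K\ne0$. The $\varepsilon_i$ are independent, centered and sub-Gaussian with parameter $M$. For a fixed matrix $0\preceq H\preceq I$, the inequality of Hsu et al. [24] gives
$$\mathbb P\big(\varepsilon^\top H\varepsilon>M^2(2\operatorname{Tr}H+3t)\big)\le e^{-t}.$$

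We have $ne^2(\lambda)=\varepsilon^\top H_\lambda\varepsilon$, where $H_\lambda=\mathbb K(\mathbb K+n\lambda)^{-1}$ decreases in $\lambda$. For each integer $1\le j\le\operatorname{rank}\mathbb K$, apply the inequality with $t+j$ in place of $t$ to the member of this family with trace $j$. For the last $j$ this member is the limit as $\lambda\to0$.

Now compare $H_\lambda$ with the member of trace $\lceil\mathcal N_{\mathbf x}(\lambda)\rceil$. With confidence $1-e^{-t}$ we obtain
$$e^2(\lambda)\le\mathcal S^2(\lambda)+3M^2t/n\qquad\text{for all }\lambda>0.$$
Put $\zeta^2=\sup_\lambda(e^2(\lambda)-\mathcal S^2(\lambda))_+$ and integrate over $t$. □

*Proof of Proposition 5.4.* Choose continuous functions $\chi_j:[0,1]\to[0,1]$, $j\ge1$, with disjoint supports, and points $s_j$ with $\chi_j(s_j)=1$. Let
$$K(x,x')=\sum_j2^{-j}\chi_j(x)\chi_j(x'),\qquad\rho_X(\{s_j\})=2^{-j}.$$
The eigenvalues of $T$ are $4^{-j}$. With $J=\lfloor\log_2n/(8r+8)\rfloor$ and a small constant $c_1>0$, take noiseless outputs from
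$$f_\rho=c_1\sqrt{J/n}\sum_{J<j\le2J}2^{j/2}\chi_j.$$
Both $\sup|f_\rho|$ and $\|L^{-r}f_\rho\|_\rho^2\le c_1^2J^22^{8rJ}/n$ tend to zero. So (2) and (6) hold for large $n$.

By Chebyshev's inequality, with probability tending to one the empirical mass of each $s_j$, $j\le2J$, lies in $(2^{-j-1},2^{-j+1})$. On this event the eigenvalue of $T_{\mathbf x}$ at $\chi_j$ lies in $(4^{-j}/2,\,2\cdot4^{-j})$.

Spectral cut-off retains those terms of $f_\rho$ whose eigenvalue is at least $\lambda$. Two consecutive estimators thus differ in at most $2+\log_4\omega$ terms, each of squared empirical norm at most $2c_1^2J/n$. If they differ at all, then $\lambda_{i-1}<4^{-J}/2$. In that case both effective dimensions are at least $J/(1+\omega)$ at $\lambda_{i-1}$ and at $\lambda_i$.

For small $c_1$, all tests (13) are therefore passed. The rule reaches the top of the grid and returns the zero function. It remains to note that $\|f_\rho\|_\rho^2=c_1^2J^2/n$ and $\|f_\rho\|_{\mathbf x}^2\ge\frac12\|f_\rho\|_\rho^2$. □
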